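# Sample Invariance of HDFE from a Single Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Hyper-Dimensional Function Encoding (HDFE) is asymptotically sample invariant, which is the main theorem of Yuan et al. (2024). The existing route has two stages: the encoder's iterative refinement solves a smallest-ball problem, and the solution of that problem is stable under sampling. We replace both stages with one telescoping inequality, which compares the running sum directly with a vector determined by the encoded function. The proof uses no duality, subgradients or geometry of balls. It also gives an error bound after finitely many refinement steps.

## 1 Introduction

A sample invariant encoder turns samples of a function into a vector that, in the limit, depends on the function alone. HDFE (Yuan et al., 2024) pursues this by summing the encodings of the samples and then repeatedly adding the one least similar to the sum. Theorem 1 of that paper states that the result is asymptotically sample invariant.

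A proof has two things to establish. (1) *Convergence of the refinement*: for a fixed sample, the iteration has a limit. (2) *Convergence in the sample*: as the sample grows, these limits approach a vector that does not depend on the sampling density.

Existing tools fall into two categories, one for each task. (1) *Optimization framework*. The update is the farthest-point iteration of Bădoiu & Clarkson (2003), also called the normalized perceptron. Ramdas & Peña (2016) prove its convergence by treating it as a subgradient method for a strongly convex objective. (2) *Geometric framework*. One proves separately that the center of the smallest enclosing ball varies continuously with the enclosed set.

The only proof of the HDFE theorem known to us is the original one (Yuan et al., 2024, Appendix H.1), which follows this division. It justifies the first stage by an appeal to gradient descent. Its second stage uses the claim that nested sets have nested smallest balls, which is false in general (Sec. 3).

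We show that the division is unnecessary. The usual analysis measures the distance from the iterate to the optimum *for the sample*. We measure the distance to the optimum *for the whole domain*. The sampling error then becomes one extra term in a recursion, and no stability theorem is needed. Our contributions are:

- We derive both convergence statements from one lemma, whose proof expands a square and sums. The whole proof is Appendix B.1 and relies on no cited result.
- We obtain an explicit bound for the refinement stopped after finitely many steps.
- We show that the proof covers each description of the output used by Yuan et al., and explain by examples how the stopping rule and the normalization must be read.

## 2 Problem Definition and Methodology

Let $f:X\to Y$ be a Lipschitz function between compact metric spaces. HDFE maps the sample $(x,f(x))$ to $E_X(x)\otimes E_Y(f(x))\in\mathbb C^N$. We write $z(x)$ for this vector scaled to unit length. For $X\subset\mathbb R^m$ and $Y\subset\mathbb R$, the fractional power encoding of Yuan et al. is

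$$
z(x)_k=N^{-1/2}\exp\Big(\mathrm i\,\alpha\frac{\Phi_k\cdot x}{m}+\mathrm i\,\beta\Psi_k f(x)\Big),\qquad k=1,\dots,N. \tag{1}
$$

Here $\alpha,\beta>0$, and $\Phi_k\in\mathbb R^m$, $\Psi_k\in\mathbb R$ have independent standard normal entries, drawn once and then fixed.

Our proof uses only that $z$ is a continuous map into the unit sphere. It therefore also covers implicit functions, where $X$ is the zero set. As in the original proof, similarity is the Euclidean inner product $\langle u,v\rangle=\operatorname{Re}\sum_k u_k\overline{v_k}$.

**Definition 1** (Asymptotic Sample Invariance, after Yuan et al.). Draw $x_1,x_2,\dots$ independently from a positive density $p$ on $X$. An encoder is asymptotically sample invariant if its output on the first $n$ samples converges almost surely to a vector that does not depend on $p$.

We use positivity only to say that every nonempty open subset of $X$ has positive probability. If the reference measure lacks full support, we replace $X$ by that support, which is the same for all $p$.

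Sec. 2.1 describes the refinement, Sec. 2.2 introduces the lemma, and Sec. 2.3 states the theorems. Appendix A lists the notation.

### 2.1 Iterative Refinement

**Update.** Put $z_i=z(x_i)$. Given $n$ samples, HDFE computes

$$
v_n=z_1+\dots+z_n,\qquad v_{t+1}=v_t+z_j,\quad j\in\operatorname*{argmin}_{i\le n}\langle v_t,z_i\rangle\qquad(t\ge n), \tag{2}
$$

with ties broken arbitrarily. The index $t$ counts summands, so $v_t/t$ is a weighted average of the sample encodings.

**Output.** Like the original proof, we take the output to be the limit of the refinement. Yuan et al. describe it in three ways: as the center of the smallest ball containing the $z_i$, as a normalized weighted sum, and as the unit vector maximizing the lowest similarity to the $z_i$. We analyze $v_t/t$ and recover all three.

### 2.2 Drift of the Running Sum

Let $S=z(X)$ and define

$$
\mu=\text{the point of }\operatorname{conv}S\text{ nearest the origin},\qquad
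\delta_n=\max_{s\in S}\min_{i\le n}\|s-z_i\|. \tag{3}
$$

The point $\mu$ exists and is unique because $\operatorname{conv}S$ is compact and convex. It does not depend on $p$.

We track the *drift* $v_t-t\mu$. If the refinement could choose from all of $S$, each increment would have nonpositive inner product with the drift, so the drift would grow only like $\sqrt t$. Restricting the choice to the samples raises that inner product by at most $t\delta_n$. This gives the following bound.

**Lemma 1** (Drift Bound). *Let $S\subset\mathbb C^N$ be any compact set of unit vectors containing $z_1,\dots,z_n$, and define $\mu,\delta_n$ by (3). Then for all $t\ge n$,*

$$
\Big\|\frac{v_t}{t}-\mu\Big\|^2\le\delta_n+\frac1t+\frac{n^2}{t^2}.
$$

The three terms come from the sampling, the refinement and the initial sum.

### 2.3 Properties of the Limit

We state the main theorem, followed by two facts that translate between the descriptions of the output. The main theorem does not depend on them. Proofs are in Appendix B.

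**Theorem 1** (Sample Invariance). *HDFE is asymptotically sample invariant. Precisely, the limit $\mu_n=\lim_{t\to\infty}v_t/t$ exists for every sample, and for every positive density $p$,*

$$
\|\mu_n-\mu\|^2\le\delta_n\longrightarrow0\qquad\text{almost surely.}
$$

*If $\mu\ne0$, the normalized output $\mathbf F_n=\lim_{t\to\infty}v_t/\|v_t\|$ also exists and converges almost surely to $\mathbf F_\infty=\mu/\|\mu\|$.*

By Lemma 1, the limits in $n$ are unchanged if the refinement stops at any time $t_n$ with $t_n/n\to\infty$.

**Proposition 2** (Descriptions of the Output). *Let $S_n=\{z_1,\dots,z_n\}$.*

1. *The smallest balls containing $S_n$ and $S$ have centers $\mu_n$ and $\mu$.*
2. *If $\mu\neq0$, then $\mathbf F_n$ and $\mathbf F_\infty$ are the unique unit vectors maximizing $g_n(u)=\min_{s\in S_n}\langle u,s\rangle$ and $g(u)=\min_{s\in S}\langle u,s\rangle$, respectively.*
3. *Even if $\mu=0$, unit maximizers of $g_n$ converge almost surely to the unit maximizer of $g$ whenever the latter is unique.*

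Thus the ball form of the original theorem holds unconditionally, and the maximin form holds whenever its stated limit is well defined.

**Proposition 3** (Nondegeneracy). *For the encoding (1), there is $\rho>0$, depending only on $X,Y,\alpha,\beta$, such that with probability at least $1-(1-\rho)^N$ over $(\Phi,\Psi)$, we have $\mu\ne0$ for all continuous $f:X\to Y$ simultaneously.*

## 3 Examples

The first two examples explain the form of Theorem 1, and the third concerns the original proof. All use (1) with $m=1$ and $f=0$.

**The refinement cannot stop at its first failure to improve.** The pseudocode of Yuan et al. halts once the lowest similarity fails to increase, whereas their proof concerns the limit of the iteration. With the literal halting test, the theorem is false.

Take $X=\{-1,0,1\}$, $N\ge2$ and $p(\pm1)=q\in(0,\frac14]$. Suppose the numbers $\alpha\Phi_k$ are distinct and lie in $(\pi/3,\pi/2)$, an event of positive probability. Then $a=\langle z(0),z(\pm1)\rangle\in(0,\frac12)$ and $b=\langle z(1),z(-1)\rangle\in(-1,0)$. The mean encoding $M_q=(1-2q)z(0)+qz(1)+qz(-1)$ satisfies

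$$
0<\langle M_q,z(\pm1)\rangle=(1-2q)a+q(1+b)<\tfrac12<\langle M_q,z(0)\rangle .
$$

Almost surely, the sample counts of $1$ and $-1$ differ by $d=o(n)$, and $v_t/n=M_q+o(1)$ during the first $d+1$ updates. For large $n$, the first $d$ updates therefore add the rarer of $z(\pm1)$, after which the two tie. The next update adds one of them. This lengthens $v_t$ and, since $b<0$, lowers its inner product with the other.

So the test has fired by then, whether or not similarity is normalized. The normalized output tends to $M_q/\|M_q\|$. This depends on $q$, because $z(0)$ and $z(1)+z(-1)$ are linearly independent.

**The normalized output need not exist when $\mu=0$.** Take $X=[0,2]$, $N=1$ and $|\alpha\Phi_1|\ge\pi$. Then $S$ is the unit circle, $\mu=0$, and every unit vector maximizes $g$. Fix $n$ with $\delta_n<1$ and suppose that $v_t/\|v_t\|\to u$. The added vector satisfies $\langle v_t/\|v_t\|,z_j\rangle\le\delta_n-1$, so $\langle u,z_j\rangle\le(\delta_n-1)/2$ for all large $t$. Hence $\langle u,v_t\rangle\to-\infty$, a contradiction.

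**Smallest balls are not nested.** The smallest ball containing the unit circle is the unit disk. The smallest ball containing the subset $\{1,\mathrm i\}$ includes $1+\mathrm i$, which lies outside that disk.

## 4 Related Work

### 4.1 Optimization framework

These works analyze the iteration.

**Perceptron and approachability.** Bounding a running sum by expanding its squared norm and controlling the cross term is classical. It appears in Blackwell (1956) and Novikoff (1962), and we borrow the device from them.

**Farthest-point iteration.** Apart from its initialization, (2) is the algorithm of Bădoiu & Clarkson (2003), who prove an $O(t^{-1/2})$ rate for a fixed finite set. Ramdas & Peña (2016, Theorem 4 and Corollary 2) obtain this rate through strong convexity. They use minimax and Lagrangian duality to relate the nearest point, the ball and the maximin direction. When $\delta_n=0$, our recursion is essentially a rescaling of theirs, and parts 1 and 2 of Proposition 2 are known. Our proof needs no objective function, and its term $\delta_n$ also settles convergence in the sample.

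**Herding.** Kernel herding (Chen et al., 2010) uses a similar greedy sum to approximate a given mean inside the convex hull. Lacoste-Julien et al. (2015) restrict its search to a random sample and treat the restriction as an inexact search. This is the closest precedent for our term $\delta_n$. Their target is the mean under $p$ and enters the update, whereas $\mu$ is independent of $p$ and appears only in the analysis.

### 4.2 Geometric framework

These works analyze the exact optimizer.

**Stability of the center.** Continuity of the center of the smallest ball is known; see, for example, Cepek & Lejay (2021, Theorem 3.7) for finite sets. It also follows from the standard consistency argument for a unique optimizer, which we use for part 3 of Proposition 2. Such arguments say nothing about the iteration. To reach the HDFE theorem, they must be combined with a convergence proof and an identification of the limit as the center. Our proof of Theorem 1 needs neither the stability step nor that identification.

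## 5 Conclusion

We proved the sample invariance of HDFE from one recursion and the fact that random samples become dense. The techniques are classical. The simplification comes from centering the recursion at a point defined by the whole domain, so that one estimate controls both the algorithm and the sampling. The argument does not address the one-shot variant of the refinement or the approximate distance preservation that Yuan et al. state separately.

# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $S$, $S_n$ | unit encodings of the whole domain and of the first $n$ samples |
| $\delta_n$ | largest distance from a point of $S$ to $S_n$ |
| $v_t$ | running sum in (2), with $t$ summands |
| $\mu$ | point of $\operatorname{conv}S$ nearest the origin |
| $\mu_n$ | limit of $v_t/t$ for $n$ samples |
| $\mathbf F_n$, $\mathbf F_\infty$ | normalizations of $\mu_n$ and $\mu$ |

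## B Proof of the Properties

### B.1 Asymptotic Sample Invariance

*Proof of Lemma 1.* For $s\in S$, the function $\lambda\mapsto\|\mu+\lambda(s-\mu)\|^2$ on $[0,1]$ is smallest at $0$. Hence

$$
\langle\mu,s-\mu\rangle\ge0,\qquad\text{and so}\qquad\|\mu\|^2+\|s-\mu\|^2\le\|s\|^2=1. \tag{4}
$$

Let $z_j$ be the vector added to $v_t$. Each $s\in S$ is within $\delta_n$ of some $z_i$, and $\|v_t\|\le t$, so

$$
\langle v_t,z_j-s\rangle\le\langle v_t,z_i-s\rangle\le t\delta_n .
$$

Since $\mu$ is a convex combination of points of $S$, this gives $\langle v_t,z_j-\mu\rangle\le t\delta_n$. By (4), the drift $e_t=v_t-t\mu$ also satisfies $\langle e_t,z_j-\mu\rangle\le t\delta_n$. Therefore

$$
\|e_{t+1}\|^2=\|e_t+(z_j-\mu)\|^2\le\|e_t\|^2+2t\delta_n+1 .
$$

Initially $\|e_n\|\le\sum_{i\le n}\|z_i-\mu\|\le n$. Summing gives $\|e_t\|^2\le n^2+t^2\delta_n+t$. Divide by $t^2$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to the set $S_n=\{z_1,\dots,z_n\}$, for which the sampling term is zero. It shows that $v_t/t$ converges, and that the limit $\mu_n$ is the point of $\operatorname{conv}S_n$ nearest the origin. Now apply it to $S=z(X)$ and let $t\to\infty$. This gives $\|\mu_n-\mu\|^2\le\delta_n$.

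Cover $S$ by finitely many open balls of radius $\varepsilon$ centered in $S$. The preimage of each under $z$ is nonempty and open, so it has positive probability and almost surely receives a sample. Thus $\delta_n\le2\varepsilon$ for all large $n$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives $\delta_n\to0$ almost surely.

If $\mu\ne0$, normalization is continuous on $\operatorname{conv}S$, which contains $v_t/t$, $\mu_n$ and $\mu$. The last claim follows. ∎

### B.2 Descriptions of the Output

*Proof of Proposition 2.* In parts 1 and 2 we argue for $(S,\mu)$. The same arguments apply to $(S_n,\mu_n)$, since $\mu_n$ is the point of $\operatorname{conv}S_n$ nearest the origin and $\|\mu_n\|\ge\|\mu\|$.

1. By (4), the ball with center $\mu$ and squared radius $1-\|\mu\|^2$ contains $S$. Any other center $c$ needs a larger radius, because $\mu\in\operatorname{conv}S$ gives
$$
\max_{s\in S}\|s-c\|^2\ge1-2\langle c,\mu\rangle+\|c\|^2=1-\|\mu\|^2+\|c-\mu\|^2 .
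$$

2. For a unit vector $u$ we have $g(u)\le\langle u,\mu\rangle\le\|\mu\|$, and the second inequality is strict unless $u=\mu/\|\mu\|$. By (4), $g(\mu/\|\mu\|)\ge\|\mu\|$.

3. On the unit sphere, $g\le g_n\le g+\delta_n$. A maximizer $u_n$ of $g_n$ thus has $g(u_n)\ge\max g-\delta_n$. Since $g$ is continuous and $\delta_n\to0$ almost surely, every limit point of $(u_n)$ maximizes $g$. Uniqueness and compactness of the sphere give convergence. ∎

### B.3 Nondegeneracy

*Proof of Proposition 3.* The $N$ events

$$
\frac{\alpha}{m}\|\Phi_k\|\operatorname{diam}X+\beta|\Psi_k|\operatorname{diam}Y<\pi
$$

are independent and have a common probability $\rho>0$. With probability $1-(1-\rho)^N$, one of them occurs. For that $k$ and every $f$, the coordinate $z(x)_k$ stays in an arc of angle less than $\pi$ on a circle about the origin. The convex hull of such an arc misses the origin, so the $k$-th coordinate of $\mu$ is nonzero. ∎
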